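# Closed-Form Layer-wise Networks Are Controlled by Their Bandwidths

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wu et al. (2022) showed that a deep Gaussian-kernel network, built one layer at a time with class sums as its weights, can be driven to the *Neural Indicator Kernel* (NIK) of its training labels. The only free quantity in this network is one bandwidth per layer. We ask two questions about it. First, *how much do the bandwidths control?* Second, *what is the NIK outside the training set?* We prove that on almost every dataset of moderate size, the bandwidths alone can bring the network arbitrarily close to the Gaussian kernel of any one-dimensional embedding of all samples but one. The target need not be related to the labels that built the weights. We then determine the possible limits on a finite test set. Each test point either joins one class or is rejected by every class, and all such assignments occur.

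## 1 INTRODUCTION

Training a network one layer at a time is a widely studied alternative to backpropagation (Ma et al., 2020; Pogodin and Latham, 2020). Wu et al. (2022) removed even the optimization inside each layer. Their weights are the class-wise kernel mean embeddings of the previous layer. They proved that for suitable Gaussian bandwidths, the resulting *Kernel Sequence* converges on the training set to the NIK, which equals 1 within a class and 0 across classes.

The bandwidths enter that theorem through an existential quantifier, and the limit is identified only on training pairs. This suggests two questions.

1. *Which kernels can be reached by choosing the bandwidths?*
2. *When the training kernel converges to the NIK, what can happen to a test point?*

For Question 1, one might expect a small family. The weights are dictated by the labels, each preactivation has only as many coordinates as there are classes, and a bandwidth merely rescales it. We prove that the family is universal. After one training sample is set aside, the remaining training and test samples can be placed at arbitrary positions on a line. In particular, weights computed from one labelling can be steered to the indicator kernel of an unrelated one.

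For Question 2, we give a complete answer on generic finite test sets. A network with $\tau$ classes offers a test point $\tau+1$ possible fates, the extra one being rejection by all classes. The fates of different test points can be prescribed independently.

**Related Work.** A single closed-form layer maps a point to its vector of class-wise kernel density estimates. This is the pot-pot transform of Pokotylo and Mosler (2019), who apply it once and then train a classifier on the result. Wu et al. (2022) iterate it, reach the indicator kernel of the labels used in the weights, and describe generalization as ongoing research. We know of no earlier description of the other reachable kernels or of the off-sample limits.

The closest universality results freeze the weights and tune a few scalars. Giannou et al. (2023) tune the normalization parameters of each neuron. Cuchiero et al. (2020) interpolate finite datasets with five fixed vector fields, and Agrachev and Letrouit (2024) use two generic equivariant fields. Marcotte and Bruna (2026) use two random residual attention blocks, with each layer selecting a block and a signed gain. These interpolation theorems are exact and allow vector targets, whereas ours is approximate and has scalar targets. They depend on flows or residual updates that can be run in both directions. Our network has one positive scalar per layer, no choice of block, and no skip connection. Its layers are not invertible, and its weights are recomputed from the very samples being steered.

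Three classical ideas enter the proof: forward accessibility of discrete-time systems (Jakubczyk and Sontag, 1990), linearization at an attracting fixed point (Koenigs, 1884), and angle doubling. Piantadosi (2018) and Boué (2019) used angle doubling to fit data with a single parameter. Our main task is to show that the closed-form network can be made to carry it out.

## 2 MODELING THE CLOSED-FORM NETWORK

**Layer Construction.** Let $V$ be a set of $N$ samples $x_i\in\mathbb R^d$. Of these, $n$ are training samples in $\tau$ classes of sizes $n_1,\dots,n_\tau$, and the rest are test samples. We set $y_i=e_c\in\mathbb R^\tau$ for a training sample of class $c$, and $y_i=0$ for a test sample. The matrix $Y\in\mathbb R^{N\times\tau}$ has rows $y_i^T$.

The activation is the Gaussian feature map. The $c$-th column of each weight matrix is the sum of the preceding activations over class $c$. By the kernel trick, the preactivations $z_i^l$ and kernels $K^l$ satisfy

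$$
z_i^1=x_i,\qquad K^l_{ij}=\exp\Big(-\frac{|z_i^l-z_j^l|^2}{2\sigma_l^2}\Big),\qquad z_i^{l+1}=\sum_{j}K^l_{ij}\,y_j. \tag{1}
$$

The scalar normalizer of Wu et al. (2022) is absorbed into $\sigma_l$. Test samples pass through the network without affecting its weights.

**Indicator Kernels.** For a partition $\mathcal P$ of $V$, let $K^{\mathcal P}_{ij}$ be 1 if $i$ and $j$ share a block, and 0 otherwise. The NIK is the indicator kernel of the classes on the training set. The *count vector* of $T\subseteq V$ is $w(T)=\sum_{i\in T}y_i$.

**Assumptions.** Unless stated otherwise, we assume the following.

- **(A1)** $\tau\ge2$, each class has at least 3 samples, and $n>300\tau$.
- **(A2)** The numbers $|x_i-x_j|^2$, over unordered pairs $i\neq j$, are linearly independent over $\mathbb Q$.

Condition (A2) holds for Lebesgue-almost every dataset in every dimension $d\ge1$, because the squared distances are linearly independent polynomials. It is used only to show that a certain Jacobian has full rank. Since that property is open, our theorems hold on an open set of datasets of full measure. Some genericity is necessary: if an isometry preserves the labelled training set, two test points that it exchanges have identical preactivations from layer 2 on.

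One may also apply class-sum weights to the raw inputs, so that $z_i^1=\sum_j\langle x_i,x_j\rangle y_j$. These points again satisfy (A2) for almost every dataset. Indeed, on inputs $x_i=\xi_ie_1$ their squared distances are the linearly independent polynomials $|Y^T\xi|^2(\xi_i-\xi_j)^2$.

## 3 ANALYZING THE BANDWIDTHS

Our main theorem answers Question 1. Its proof is in App. A.

**Theorem 1.** *There is a training sample $o$ with the following property. For every real vector $(s_i)_{i\ne o}$ and every $\delta>0$, there are a depth $L$ and bandwidths $\sigma_1,\dots,\sigma_L$ such that:*

*I. the other samples realize the prescribed embedding,*
$$\big|K^L_{ij}-e^{-(s_i-s_j)^2}\big|\le\delta\qquad\forall\, i,j\ne o;$$

*II. the sample $o$ is isolated,*
$$K^L_{io}\le\delta\qquad\forall\, i\neq o.$$

The proof uses $o$ as a lever. We first drive all other samples into one tiny cluster while keeping them distinct. Inside this cluster, a layer acts as a quadratic map centered at the class means. The distant sample $o$ adds a linear term, whose strength depends exponentially on the inverse squared bandwidth. Adding a linear term to a quadratic moves its vertex, so the bandwidth selects the point at which the cluster is folded. Repeated folds reach every arrangement on a line, and a final small bandwidth magnifies the result.

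**Which Indicator Kernels Are Limits?** Taking $s$ constant on blocks, with widely spaced values, approximates the indicator kernel of any partition of $V\setminus\{o\}$. The next theorem, proved in App. B, turns this approximation into convergence. Its second part needs no exceptional sample.

**Theorem 2.** *Let $\mathcal P$ be a partition of $V$. There are bandwidths with $\lim_{l\to\infty}K^l=K^{\mathcal P}$ in each of the following cases:*

*I. $\{o\}$ is a block, and the blocks have distinct count vectors;*

*II. the count vectors of the blocks are at distance at least $6\sqrt{n\log n}$ from one another and from $0$.*

Part II covers every relabelling of the training set whose class sizes differ from one another, and from zero, by at least $6\sqrt{\tau n\log n}$. The new labels may be independent of those in the weights, and there may be more than $\tau$ of them. Correct labels in the weights make a suitable schedule easy to find, since small bandwidths suffice. They are not needed for a suitable schedule to exist.

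**Is the Network Ever Settled?** Step 1 of Lemma 2 shows that each layer passes (A2) to the next for all but countably many bandwidths. We may therefore treat any such layer as a new input.

**Corollary 1.** *For every $m$ and almost every $(\sigma_1,\dots,\sigma_m)$, Theorems 1 and 2 hold with these first $m$ bandwidths fixed. The sample $o$ may depend on them.*

Thus almost every network that has met a stopping rule can still be continued to an unrelated kernel, however close it has come to the NIK.

## 4 GENERALIZATION

Eq. (1) defines $K^l(x,x_i)$ for any $x\in\mathbb R^d$. The score of $x$ for class $c$ is

$$
p_c^l(x)=\frac1{n_c}\sum_{i\in\text{class }c}K^l(x,x_i).
$$

Write $p^l(x)$ for the vector of scores. The following theorem, proved in App. C, answers Question 2.

**Theorem 3.** *Call a bandwidth sequence successful if $K^l$ converges to the NIK on the training set.*

*I. For every successful sequence and every $x\in\mathbb R^d$, the limit of $p^l(x)$ exists and belongs to $\{0,e_1,\dots,e_\tau\}$. This part requires only $\tau\geq 2$.*

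*II. For every map $h$ from the test samples to $\{0,e_1,\dots,e_\tau\}$, some successful sequence has $p^l(x_i)\to h(i)$ for all test samples $i$.*

With $m$ test samples there are thus exactly $(\tau+1)^m$ limiting predictions. One is right on every test sample, another is wrong on every test sample, and a third rejects them all. They share the training data, the weight formula and the limiting training kernel.

**Corollary 2.** *For almost every training set satisfying (A1), the limiting classifiers of the successful sequences shatter almost every finite set of points.*

Consequently, a generalization guarantee for this network must use the rule that selects the bandwidths. Neither convergence to the NIK nor perfect accuracy on a validation set used to tune an unrestricted schedule is sufficient.

**Conclusion.** Fixing the weights in closed form leaves a universal control system, whose input is the bandwidth sequence. Convergence to the NIK forces each test point to a hard decision or a rejection, and it imposes no other constraint on a generic finite test set.

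**Limitations.** Our schedules depend on the target, and we give no bound on their depth or numerical precision. They are not required to increase HSIC at every layer, unlike those of Wu et al. (2022). The reachable set under that restriction remains open. We also leave open whether Theorem 1 holds without an exceptional sample or for $\tau$-dimensional embeddings. The constant 300 has not been optimized. All results concern the exact Gaussian kernel and finite test sets, and we report no experiments.

## References

- A. Agrachev and C. Letrouit (2024). Generic controllability of equivariant systems and applications to particle systems and neural networks. arXiv preprint.
- L. Boué (2019). Real numbers, data science and chaos: How to fit any dataset with a single parameter. arXiv:1904.12320.
- C. Cuchiero, M. Larsson and J. Teichmann (2020). Deep neural networks, generic universal interpolation, and controlled ODEs. *SIAM Journal on Mathematics of Data Science*. arXiv:1908.07838.
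- A. Giannou, S. Rajput and D. Papailiopoulos (2023). The expressive power of tuning only the normalization layers. *COLT*.
- B. Jakubczyk and E. Sontag (1990). Controllability of nonlinear discrete-time systems: A Lie-algebraic approach. *SIAM Journal on Control and Optimization*.
- G. Koenigs (1884). Recherches sur les intégrales de certaines équations fonctionnelles. *Annales scientifiques de l'École Normale Supérieure*.
- W.-D. K. Ma, J. P. Lewis and W. B. Kleijn (2020). The HSIC bottleneck: Deep learning without back-propagation. *AAAI*.
- S. Marcotte and J. Bruna (2026). Universal interpolation for deep residual self-attention networks. arXiv:2610.01981.
- S. Piantadosi (2018). One parameter is always enough. *AIP Advances*.
- R. Pogodin and P. Latham (2020). Kernelized information bottleneck leads to biologically plausible 3-factor Hebbian learning in deep networks. *NeurIPS*.
- O. Pokotylo and K. Mosler (2019). Classification with the pot-pot plot. *Statistical Papers*. arXiv:1608.02861.
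- C. Wu, A. Masoomi, A. Gretton and J. Dy (2022). Deep layer-wise networks have closed-form weights. *AISTATS*. arXiv:2006.08539.

## A Proof for Theorem 1

**Background and Notations.**

1. A *configuration* is a matrix $Z\in\mathbb R^{N\times\tau}$ with rows $z_i^T$. We write $t=1/(2\sigma^2)$, $K_t(Z)_{ij}=e^{-t|z_i-z_j|^2}$ and $F_t(Z)=K_t(Z)Y$. Eq. (1) reads $Z^{l+1}=F_{t_l}(Z^l)$.
2. A *similarity* $g$ sends every point $z$ to $aOz+b$, with $a>0$ and $O$ orthogonal. Since $K_t(gZ)=K_{a^2t}(Z)$, the next bandwidth can absorb it.
3. The infinitesimal rigid motions of $Z$ form the space $\mathfrak e(Z)=\{Z\Omega+\mathbf 1b^T:\Omega^T=-\Omega,\ b\in\mathbb R^\tau\}$.
4. $\mathcal R_0$ is the set of configurations similar to $Z^l$ for some $l\ge2$ and some bandwidths. **$\mathcal R$ is the closure of the interior of $\mathcal R_0$.** If $Z\in\mathcal R$ and $t>0$, then $K_t(Z)$ is a limit of kernels produced by the network.
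5. Put $\mathbf n=w(V)$. By (A1), $|\mathbf n|\ge n/\sqrt\tau>300\sqrt\tau$.
6. A set $B$ is *light* if it consists of training samples, at most 15 from each class. Then $|w(B)|\le15\sqrt\tau$, so $|w(V\setminus B)|\ge19|w(B)|$.
7. $Z_B$ denotes a configuration with $B$ at one point and $V\setminus B$ at another. It is unique up to similarity.

Lemmas 1 and 2 show that $\mathcal R$ is nonempty and invariant. This lets us take limits in which samples collide and later perturb them apart. Lemmas 3–5 produce the sample $o$. Lemmas 6 and 7 use it to steer the others.

**Lemma 1.** *Choose a root $r_c$ in each class $c$. Let $G$ be the set of pairs of distinct samples that contain a root. The map*
$$(S,\Omega,b)\mapsto SY-Y\Omega-\mathbf 1b^T,$$
*with $S$ symmetric and supported on $G$, $\Omega$ skew, and $b\in\mathbb R^\tau$, is a bijection onto $\mathbb R^{N\times\tau}$. The preimage $(S^*,\Omega^*,b^*)$ of $Y$ has $S^*_{ir_c}\neq0$ for every non-root $i$ outside class $c$.*

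*Proof.* We have $|G|=\binom\tau2+(N-\tau)\tau$, so the domain has dimension $N\tau$. Suppose that
$$SY=\lambda Y+Y\Omega+\mathbf 1b^T.$$
For a non-root $i$, the $(i,c)$ entry gives
$$
S_{ir_c}=\begin{cases}\lambda\delta_{ac}+\Omega_{ac}+b_c,& i\text{ in class }a,\\ b_c,& i\text{ a test sample.}\end{cases}
$$
The $(r_c,c)$ entry then gives $(n_c-1)(\lambda+b_c)=\lambda+b_c$. Since $n_c\ge3$, we get $b_c=-\lambda$.

Symmetry of $Y^TSY$ gives $n_a(\Omega_{ac}-\lambda)=n_c(-\Omega_{ac}-\lambda)$ for $a\ne c$. Hence
$$\Omega_{ac}+b_c=-\frac{2\lambda n_c}{n_a+n_c}.$$
If $\lambda=0$, then $b$, $\Omega$ and all $S_{ir_c}$ with $i$ a non-root vanish. The $(r_a,c)$ entry then forces $S_{r_ar_c}=0$. So the map is injective, and hence bijective. Taking $\lambda=1$ gives the last claim. ∎

**Lemma 2.** *The set $\mathcal R$ is nonempty and is invariant under similarities and under every $F_t$.*

*Proof.* Call a configuration *generic* if it satisfies (A2) and any $\tau+1$ of its points are affinely independent. Generic configurations are dense.

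**Step 1: Genericity propagates.** Let $Z$ satisfy (A2), in any dimension. Distinct monomials in the entries $K_t(Z)_{ij}$, $i<j$, are exponentials in $t$ with distinct rates. Therefore

$$\text{a nonzero polynomial in these entries vanishes for only finitely many }t. \tag{2}$$

A non-generic configuration is a zero of one of countably many nonzero polynomials $q$, namely a rational combination of squared distances or the squared volume of a simplex. Each $q$ is invariant under rigid motions. By Lemma 1, the map $(S,g)\mapsto g((I+S)Y)$, with $g$ rigid, has surjective differential at $(0,\mathrm{id})$. Its image has interior, so $q(KY)$ is a nonzero polynomial on symmetric matrices $K$ with unit diagonal. By (2), $F_t(Z)$ is generic for all but countably many $t$.

**Step 2: Each layer gains a dimension.** Let $Z$ be generic and let $E\supseteq\mathfrak e(Z)$ be a subspace. Put $Z'=F_t(Z)$. We claim that, for all but finitely many $t$,

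$$\dim\big(dF_t(E)+\mathfrak e(Z')+\mathbb RZ'\big)\ge\min(\dim E+1,\;N\tau). \tag{3}$$

Let $\dot D(\xi)_{ij}=2\langle z_i-z_j,\xi_i-\xi_j\rangle$. With $K=K_t(Z)$, the space in (3) is
$$\{(K\odot\dot D(\xi))Y:\xi\in E\}+\mathfrak e(KY)+\mathbb R\,KY.$$
With $Z$ and $E$ fixed, it is spanned by vectors that are polynomial in $K$. By (2) applied to a minor, it suffices to prove the bound for *one* symmetric $K$ with unit diagonal.

Choose roots, and take $K=I+\eta M$, where $M$ is symmetric with support exactly $G$. The first summand does not depend on $\eta\ne0$. By lower semicontinuity of rank, for small $\eta\neq0$ the dimension is at least $\dim(E_M+\mathbb RY)$, where
$$E_M=\{(M\odot\dot D(\xi))Y:\xi\in E\}+\mathfrak e(Y).$$

Let $\dot D_G$ be the restriction of $\dot D$ to the entries in $G$. It is onto $\mathbb R^G$, by the usual vertex-addition argument of rigidity theory. Namely, list the roots first. Each point is joined in $G$ to at most $\tau$ earlier points, in linearly independent directions, so the $\xi_i$ can be solved for in order. By counting dimensions, $\ker\dot D_G=\mathfrak e(Z)$. Lemma 1 now gives $\dim E_M=\dim E$.

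Thus (3) holds if $Y\notin E_M$ for some roots and some $M$. Suppose instead that $Y\in E_M$ always. By Lemma 1, the entrywise quotient $S^*/M$ on $G$ lies in $\dot D_G(E)$ for every $M$. Varying one entry of $M$ shows that $\dot D_G(E)$ contains every vector supported where $S^*\ne0$.

Since $E\supseteq\ker\dot D_G$, the space $E$ contains every motion of a single test sample. It also contains every motion of a single non-root $i$ of class $a$ that is orthogonal to $z_i-z_{r_a}$. For any training sample $i$ there are two choices of root other than $i$, and these three points are not collinear. So $E$ contains every motion of $i$. Hence $\dim E_M=\dim E=N\tau$, and (3) holds in this case too.

**Step 3: Conclusion.** Let $E_l$ be the image of the differential of $(t_1,\dots,t_{l-1},g)\mapsto gZ^l$ at $g=\mathrm{id}$. It is spanned by the $\partial_{t_k}Z^l$, by $\mathfrak e(Z^l)$ and by $Z^l$. The map $dF_{t_l}$ sends these to $\partial_{t_k}Z^{l+1}$, to $0$ and to $2t_l\partial_{t_l}Z^{l+1}$, respectively. So $E_{l+1}$ contains the space in (3) with $E=E_l$.

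By Steps 1 and 2, we can choose the $t_l$ successively until $\dim E_l=N\tau$. The submersion theorem then shows that $\mathcal R_0$ has interior.

Invariance under similarities is clear. Let $Z$ be a generic interior point of $\mathcal R_0$, and apply (3) with $E$ the whole space. For all but finitely many $t$, the map $(Z,g)\mapsto gF_t(Z)$ is a submersion there, so $F_t(Z)$ is interior to $\mathcal R_0$. Density and continuity give $F_t(\mathcal R)\subseteq\mathcal R$ for every $t>0$. ∎

**Lemma 3.** *$\mathcal R$ contains a configuration with $\max_i|z_i|=1$ for which $\{i:|z_i|>1/7\}$ is light.*

*Proof.* Take $Z\in\mathcal R$ with distinct, nonzero pairwise distances. For a training sample $i$, let $d_i$ be its squared distance to the nearest other training sample. At most two samples share a value of $d_i$.

For $r>0$, let $T_c$ be the set of samples of class $c$ with $d_i>r$. As $r$ increases, $\ell=\max_c|T_c|$ falls from above 300 to 0 in steps of at most 2. Fix $r\notin\{d_i\}$ with $\ell\in\{14,15\}$.

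As $t\to\infty$, a test sample has $F_t(Z)_i\to0$. A training sample has $F_t(Z)_i=y_i+u_i$ with $|u_i|\sim e^{-td_i}$. Apply a second layer with $t'=e^{2tr}$. Its kernel behaves as follows.

- Between different classes, and between test and training samples, it tends to 0.
- Within $T_c$ it tends to 1, because $t'|u_i-u_j|^2\to0$.
- For a same-class pair with $\min(d_i,d_j)<r$ and $d_i\neq d_j$, it tends to 0, because $|u_i-u_j|\sim e^{-t\min(d_i,d_j)}$.

Take a subsequential limit of $F_{t'}(F_t(Z))$, which lies in $\mathcal R$. It has $T_c$ at $|T_c|e_c$, and every other point has norm at most 2. Divide by $\ell$. ∎

**Lemma 4.** *Let $B\neq\emptyset$ be light with $Z_B\in\mathcal R$. Put $A=V\setminus B$ and $v=w(A)-w(B)$. Let $(C,C')$ be $(A,B)$ or $(B,A)$, and suppose $\langle v,w(C')\rangle\ne0$. Then there are $Z^{(k)}\in\mathcal R$, positive $\epsilon_k\to0$, and pairwise distinct reals $(s_i)_{i\in C}$ such that $z^{(k)}_i\to0$ on $A$, $z_i^{(k)}\to-v$ on $B$, and*
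$$\frac{z_i^{(k)}-z_j^{(k)}}{\epsilon_k}\to(s_i-s_j)\,w(C')\qquad\forall\, i,j\in C.$$

*Proof.* For $\kappa\in(0,1)$, put $t=\log(1/\kappa)/((1-\kappa)^2|v|^2)$. Let $Z^*$ have $A$ at $w(A)+\kappa w(B)$ and $B$ at $w(B)+\kappa w(A)$. These two points differ by $(1-\kappa)v$, so the kernel between them is $\kappa$. Hence $F_t(Z^*)=Z^*$, and $Z^*\in\mathcal R$.

Kernel entries within a cluster have zero derivative at $Z^*$. So $\|dF_t(Z^*)\|=O(t\kappa)$, which tends to 0 with $\kappa$. The derivative of $z\mapsto\sum_je^{-t|z-z_j^*|^2}y_j$ at the location of $C$ is
$$\pm2t\kappa(1-\kappa)\,w(C')v^T=\lambda\Pi,\qquad \Pi=\frac{w(C')v^T}{\langle v,w(C')\rangle},$$
where $\Pi$ is a projection and $\lambda\ne0$. Fix $\kappa$ so small that $|\lambda|<1$ and $\|dF_t(Z^*)\|<1/2$. The map $F_t$ extends holomorphically. On a small complex ball about $Z^*$, it at least halves the distance to $Z^*$.

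For $Z$ in this ball and distinct $i,j\in C$, let $u_l$ be $\lambda^{-l}$ times the difference of points $i$ and $j$ after $l$ iterations. Integrating the derivative along the segment between them gives
$$u_{l+1}=(\Pi+\mathcal E_l)u_l,\qquad\|\mathcal E_l\|=O(2^{-l}\|Z-Z^*\|).$$
In the norm $|\Pi u|+|(I-\Pi)u|$, the operator $\Pi$ has norm 1. So $|u_l|=O(|u_0|)$ uniformly in $l$ and $Z$. Consequently, $\Pi u_{l+1}-\Pi u_l=\Pi\mathcal E_lu_l$ is uniformly summable, and $(I-\Pi)u_{l+1}=(I-\Pi)\mathcal E_lu_l\to0$.

Thus $u_l$ converges uniformly to a holomorphic function $\Phi_{ij}$, with values in the range of $\Pi$, and
$$\Phi_{ij}(Z)=\Pi(z_i-z_j)+O(\|Z-Z^*\|^2).$$
Its linear part is nonzero, so its real zero set is nowhere dense.

The ball meets the interior of $\mathcal R$, by the definition of $\mathcal R$. Choose $Z$ there with all $\Phi_{ij}(Z)\ne0$. Since $\Phi_{ij}+\Phi_{jk}=\Phi_{ik}$, we can write $\Phi_{ij}(Z)=(s_i-s_j)w(C')$ with distinct $s_i$. Take the $2k$-th iterate of $Z$, subtract $w(A)+\kappa w(B)$, and divide by $1-\kappa$. This gives $Z^{(k)}$, with $\epsilon_k=\lambda^{2k}/(1-\kappa)$. ∎

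**Lemma 5.** *There is a training sample $o$ with $Z_{\{o\}}\in\mathcal R$.*

*Proof.* **Step 1: The large-bandwidth map.** Put $\nu=\mathbf n/|\mathbf n|$ and
$$Q(Z)_i=|z_i|^2\nu-Jz_i,\qquad J=2Y^TZ/|\mathbf n|.$$
As $t\to0$,
$$F_t(Z)_i=\mathbf n-t\sum_j|z_j|^2y_j-t|\mathbf n|\,Q(Z)_i+O(t^2).$$
By Lemma 2, $Q$ preserves $\mathcal R$. When $\max_i|z_i|=1$ and $\|J\|<1$, define $Z'=Q(Z)/R$ with $R=\max_i|Q(Z)_i|$. Then

$$|R-1|\le\|J\|,\qquad |z_i'|\le|z_i|\,\frac{|z_i|+\|J\|}{1-\|J\|}. \tag{4}$$

**Step 2: Iteration produces two points.** Iterate $Z\mapsto Z'$ from the configuration of Lemma 3. Let $P$ be its light set, and let $\rho$ be the current largest norm outside $P$. Row $c$ of $Y^TZ$ has norm at most $15+\rho n_c$. Therefore
$$\|J\|\le\beta+2\rho,\qquad\beta=30\sqrt\tau/|\mathbf n|<0.1.$$
While $\rho\le1/7$, we have $\|J\|<0.386$, and (4) multiplies $\rho$ by at most $0.87$. So $\rho\to0$, and from some time on $\|J\|\le0.1$ and $0.9\le R\le1.1$.

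From then on, a point of norm at most $0.79$ has its norm multiplied by at most $89/90$ at each step, and it tends to 0. Let $B$ be the set of points whose norm stays above $0.79$ from that time on. Then $B\subseteq P$. Also $B\ne\emptyset$, because the maximal norm is always 1.

Let $\perp$ denote the component orthogonal to $\nu$. After one more step, each $i\in B$ permanently satisfies

$$|z_i^\perp|\le0.112,\qquad\langle\nu,z_i\rangle\ge0.78. \tag{5}$$

The first bound follows from $0.1/0.9<0.112$. For the second, the $\nu$-component is positive and its square exceeds $0.79^2-0.112^2$.

For $i,j\in B$, put $\Delta=z_i-z_j$, $a=|\langle\nu,\Delta\rangle|$ and $b=|\Delta^\perp|$. Since $R\Delta'=\langle z_i+z_j,\Delta\rangle\nu-J\Delta$, Eq. (5) gives
$$Ra'\ge1.56a-0.224b-0.1\sqrt{a^2+b^2},\qquad Rb'\le0.1\sqrt{a^2+b^2}.$$
If $a>b$, then $a'\ge1.08a$ and $b'\le0.16a$. The inequality $a>b$ then persists and $a$ grows without bound, which is impossible. Hence

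$$a\le b\ \text{ at every step from which (5) and }\|J\|\le 0.1\text{ hold onward}. \tag{6}$$

It follows that $b'\le0.16b$, so $\Delta\to0$. Thus $B$ collapses to a point of norm 1 along a subsequence, while all other samples tend to 0. Therefore $Z_B\in\mathcal R$.

**Step 3: A second run leaves one survivor.** Apply Lemma 4 with $C=B$. This is allowed because $|w(A)|\ge19|w(B)|$, so the angle between $v$ and $w(A)$ is at most $\arcsin(1/19)$.

Apply to $Z^{(k)}$ a linear similarity sending $-v$ to $\nu$, and rescale to maximal norm 1. Take $P=B$. For large $k$ we have $\beta+2\rho\le0.1$, every point of $B$ satisfies (5), and every pair of distinct points of $B$ has $a>b$.

Run Step 2 from this configuration. Its survivors satisfy (5) from the start, so by (6) there cannot be two of them. The unique survivor is $o$. ∎

**The Lever.** Relabel the classes so that $y_o=e_1$. From now on, $A=V\setminus\{o\}$ and $v=w(A)-e_1=\mathbf n-2e_1$. All coordinates of $v$ are positive.

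Call $(u_i)_{i\in A}$ an *attainable shape* if there are $Z^{(k)}\in\mathcal R$ and positive $\epsilon_k\to0$ with
$$z_o^{(k)}\to-v,\qquad z_i^{(k)}/\epsilon_k\to u_i\quad\forall\, i\in A.$$
Attainable shapes form a closed set, by a diagonal argument. They are preserved by translations and positive scalings. Let $\mathcal C\subseteq\mathbb R^A$ be the closed set of vectors $s$ for which $(s_ie_1)$ is attainable.

Apply Lemma 4 with $B=\{o\}$ and $C=A$, and translate one sample of $A$ to the origin. This shows that **$\mathcal C$ contains a vector with pairwise distinct entries.**

**Lemma 6.** *If $s\in\mathcal C$, then $-s\in\mathcal C$, and $((s_i-c)^2)_{i\in A}\in\mathcal C$ for every $c\in\mathbb R$.*

*Proof.* Let $u$ be attainable, and drop the index $k$ from its defining sequence. Choose $t=t_k\ge1$ with $t\epsilon\to0$, and put $\kappa=e^{-t|z_o|^2}$. For $i\in A$ we have $|z_i-z_o|^2=|z_o|^2+2\epsilon\langle v,u_i\rangle+o(\epsilon)$. With $q_i=\sum_{j\in A}|u_i-u_j|^2y_j$, this gives
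$$
\begin{aligned}
F_t(Z)_i&=w(A)+\kappa e_1-t\epsilon^2\big(q_i+o(1)\big)-2t\kappa\epsilon\big(\langle v,u_i\rangle+o(1)\big)e_1,\\
F_t(Z)_o&=e_1+\kappa w(A)+o(1).
\end{aligned}
$$
Subtract $w(A)+\kappa e_1$ and divide by $1-\kappa$, which is bounded away from 0. The result lies in $\mathcal R$, and its point $o$ again tends to $-v$.

Taking $t=1$, the linear term dominates. So the following shape is attainable:

$$-\langle v,u_i\rangle e_1. \tag{7}$$

Alternatively, fix $\mu>0$ and choose $t$ so that $\kappa=\mu\epsilon$. Then $t\sim\log(1/\epsilon)/|v|^2$, and both terms have order $t\epsilon^2$. So this shape is attainable too:

$$-q_i-2\mu\langle v,u_i\rangle e_1. \tag{8}$$

Now take $u_i=s_ie_1$. Operation (7) gives $-v_1s\in\mathcal C$, and hence $-s\in\mathcal C$.

Put $\alpha_j=\langle v,y_j\rangle\ge0$, $\alpha=\sum_{j\in A}\alpha_j>0$ and $\bar s=\sum_{j\in A}\alpha_js_j/\alpha$. Operation (8) followed by (7) gives the vector with entries
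$$\sum_{j\in A}\alpha_j(s_i-s_j)^2+2\mu v_1^2s_i=\alpha(s_i-c)^2+\text{const},\qquad c=\bar s-\frac{\mu v_1^2}{\alpha}.$$
Varying $\mu$ covers every $c<\bar s$. Starting from $-s$ covers every $c>\bar s$, and closedness covers $c=\bar s$. ∎

**Lemma 7.** $\mathcal C=\mathbb R^A$.

*Proof.* Take $s\in\mathcal C$ with distinct entries, scaled so that $|s_i|<1/4$. For $b\in(0,1/2)$, put $\theta_i(b)=\arccos(s_i+b)$. By Lemma 6, $\mathcal C$ is invariant under the entrywise map $x\mapsto2x^2-1$. Hence
$$\big(\cos(2^m\theta_i(b))\big)_{i\in A}\in\mathcal C\qquad\text{for all }m\ge0\text{ and all }b.$$

Let $k\in\mathbb Z^A\setminus\{0\}$, and let $s_*$ be the largest $s_i$ with $k_i\ne0$. The derivative
$$\frac{d}{db}\langle k,\theta(b)\rangle=-\sum_{i:\,k_i\neq0}\frac{k_i}{\sqrt{1-(s_i+b)^2}}$$
continues analytically to $0<b<1-s_*$. Exactly one term diverges at the right endpoint. So $\langle k,\theta(b)\rangle$ is a nonconstant analytic function, and it has an absolutely continuous law when $b$ is uniform on $(0,1/2)$.

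By the Riemann–Lebesgue lemma, $\mathbb E\,e^{\mathrm i2^m\langle k,\theta(b)\rangle}\to0$ for every such $k$. The law of $2^m\theta(b)$ therefore converges weakly to the uniform law on $(\mathbb R/2\pi\mathbb Z)^A$. In particular, these vectors meet every nonempty open subset of the torus. Since $\mathcal C$ is closed, it contains $[-1,1]^A$. Scaling finishes the proof. ∎

**Proof of Theorem 1.** Given $s$, Lemma 7 provides $Z^{(k)}\in\mathcal R$ with $z_i^{(k)}/\epsilon_k\to s_ie_1$ for $i\ne o$, and $z_o^{(k)}\to-v\neq0$. Take $t=\epsilon_k^{-2}$. Then
$$K_t(Z^{(k)})_{ij}\to e^{-(s_i-s_j)^2},\qquad K_t(Z^{(k)})_{io}\to0\qquad\forall\, i,j\ne o.$$
Each $K_t(Z^{(k)})$ is a limit of kernels produced by the network, which proves both parts. ∎

## B Proof for Theorem 2

**Lemma 8.** *Suppose the count vectors of the blocks of $\mathcal P$ are at pairwise distance at least $D>0$. Suppose also that, at some layer $L$,*
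$$\max_{i,j}|K^L_{ij}-K^{\mathcal P}_{ij}|\le\eta,\qquad 0<\eta\le\tfrac12,\qquad 32n^2\eta\log(2/\eta)\le D^2.$$
*Then the later bandwidths can be chosen so that $K^l\to K^{\mathcal P}$.*

*Proof.* Each $z_i^{L+1}$ is within $n\eta$ of the count vector of its block. Since $\eta\le2\log(2/\eta)$, the hypothesis gives $2n\eta\le D/2$. Distances at layer $L+1$ are therefore at most $2n\eta$ within a block and at least $D/2$ across blocks.

Take $t_{L+1}=4\log(2/\eta)/D^2$. Across blocks, $K^{L+1}_{ij}\le\eta/2$. Within a block,
$$1-K_{ij}^{L+1}\le4n^2\eta^2\,t_{L+1}\le\eta/2.$$
The function $\eta\log(2/\eta)$ is increasing on $(0,1/2]$, so the hypotheses hold at layer $L+1$ with $\eta/2$. The claim follows by induction. ∎

**Observation.** Let $\mathcal Q$ be any partition that has $\{o\}$ as a block. Apply Theorem 1 with $s$ constant on blocks and with widely spaced values. Then $K^L$ can be made arbitrarily close to $K^{\mathcal Q}$. By Eq. (1), each $z_i^{L+1}$ is then arbitrarily close to the count vector of its $\mathcal Q$-block.

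**Proof of Part I.** Use the Observation with $\mathcal Q=\mathcal P$, and apply Lemma 8 with $\eta$ small. ∎

**Proof of Part II.** Put $D=6\sqrt{n\log n}$. Let $T$ be the block containing $o$, and form $\mathcal Q$ from $\mathcal P$ by splitting $T$ into singletons.

By the Observation, we can approach the configuration in which each $i\in T$ is at $y_i$ and every other block is at its count vector. In this configuration, squared distances within a block of $\mathcal P$ are at most 2. Distances between blocks are at least $D-1>5\sqrt{n\log n}$.

A layer with $t=1/(5n)$ therefore has error at most $\max(2/(5n),\,n^{-5})<1/(2n)$ relative to $K^{\mathcal P}$. The strict inequality persists on nearby configurations. With $\eta=1/(2n)$,
$$32n^2\eta\log(2/\eta)=16n\log(4n)\le D^2,$$
so Lemma 8 applies. ∎

## C Proof for Theorem 3

**Proof of Part I.** Let $\eta_l\to0$ be the largest entrywise difference between $K^l$ and the NIK on the training set. For $l\ge2$, all preactivations lie in the box $\prod_c[0,n_c]$, whose diameter is at most $n$. A pair of samples from different classes gives $e^{-t_ln^2}\le\eta_l$. Hence $t_l\to\infty$.

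Fix $x$ and $c$, and suppose that $p_c^l(x)$ does not tend to 1. Then there is $\gamma\in(0,1)$ with $p_c^l(x)\le1-\gamma$ for infinitely many $l$.

At layer $l+1$, coordinate $c$ of the preactivation of $x$ equals $n_cp_c^l(x)$. For each training sample of class $c$, that coordinate is at least $n_c(1-\eta_l)$. So for all sufficiently large $l$,
$$p_c^l(x)\le1-\gamma\quad\Longrightarrow\quad p_c^{l+1}(x)\le e^{-t_{l+1}\gamma^2/4}\le1-\gamma.$$
By induction, $p_c^l(x)\to0$. Thus every score tends to 0 or 1.

Suppose two scores tend to 1. Then $K^l(x,x_i)\to1$ and $K^l(x,x_j)\to1$ for training samples $i,j$ of different classes. The triangle inequality for $\sqrt{-\log K^l}$ gives $K^l_{ij}\to1$, a contradiction. ∎

**Proof of Part II.** Form a partition $\mathcal Q$ as follows. Put the training samples in separate blocks. Add each test sample with $h(i)=e_c$ to the block of a class-$c$ training sample other than $o$. Put the test samples with $h(i)=0$, if there are any, in one further block.

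Extend $h$ to the training set by $h(i)=y_i$. The count vector of the $\mathcal Q$-block of any sample $i$ is then $h(i)$. By the Observation in App. B, all preactivations can be brought arbitrarily close to the points $h(i)$.

Let $\mathcal P$ be the partition of $V$ into level sets of $h$. For any $\eta>0$, first choose $t$ with $e^{-t}<\eta$, and then choose the preceding approximation sufficiently accurate. The resulting kernel is within $\eta$ of $K^{\mathcal P}$.

The count vectors of $\mathcal P$ are $n_1e_1,\dots,n_\tau e_\tau$ and possibly $0$, and these are distinct. By Lemma 8, the bandwidths can be continued so that $K^l\to K^{\mathcal P}$. This limit is the NIK on the training set, and it gives $p^l(x_i)\to h(i)$ for every test sample. ∎
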